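# Grid Covers of Compact Sets: A Proof by Counting

Claude

*Autonomous unpublished manuscript*

**Abstract — Zusammenfassung**

**Grid Covers of Compact Sets: A Proof by Counting.** Devroye (1986) showed that the grid rectangles meeting a compact set $A$ of positive measure in $R^d$ have a total area that tends to the area of $A$ as their diameter tends to 0. We prove this from the definition of Lebesgue measure, with one finite subcover and one count. The proof uses no integral, no measurability and no additivity of the measure. The same count handles Riemann integrable densities on $[0,1]$.

**Gitterüberdeckungen kompakter Mengen: Ein Beweis durch Abzählen.** Nach Devroye (1986) strebt der Gesamtinhalt der Gitterrechtecke, die eine kompakte Menge $A$ positiven Maßes im $R^d$ treffen, gegen das Maß von $A$, wenn ihr Durchmesser gegen 0 geht. Wir beweisen dies aus der Definition des Lebesgue-Maßes, mit einer endlichen Teilüberdeckung und einer Abzählung. Der Beweis benutzt weder Integrale noch Messbarkeit noch die Additivität des Maßes. Dieselbe Abzählung erfasst Riemann-integrierbare Dichten auf $[0,1]$.

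## 1. Introduction

A grid generator stores the rectangles that meet a target set, samples from their union, and rejects the points that miss the target. Its cost depends on how many rectangles are stored. The main theorem of Devroye (1986), his Theorem 1, says that for a compact target of positive measure, the proportion of wasted area vanishes with the mesh. His proof uses dominated convergence. The shortest alternatives that we know use continuity of the measure from above, or outer regularity.

Our observation is that the theorem needs no more work than the first lemma of Lebesgue's theory, which says that the measure of a box is the product of its sides. One proof of that lemma passes to a finite subcover and counts grid cells. This argument applies to any compact set, and then it proves Devroye's theorem, together with the asymptotic number of stored rectangles.

The ingredients are classical. The finite subcover goes back to Borel and Lebesgue. For computing volumes by counting on a fine lattice, see Tao (2011, Section 1.1); we recall this device being attributed to von Neumann (1950). The simplification lies in what the proof rests on. It does not take fewer printed lines than a proof that quotes a convergence theorem, and so elementary an argument may well have appeared as an exercise. A precise comparison follows the proof.

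Two problems are treated:

1. Uniform points in a compact set (Theorems 1 and 2).
2. Random variates with a Riemann integrable density on $[0,1]$ (Theorem 3).

The theorems are numbered as in Devroye's paper, and most of the notation is his:

| Symbol | Meaning |
|---|---|
| $A$ | target set |
| $H$ | closed box containing $A$ |
| $N_i$, $w_i$ | number and length of the grid intervals on axis $i$ |
| $n$ | number of cells, $N_1\cdots N_d$ |
| $a$, $\delta$ | volume and diameter of a cell |
| $k$, $l$ | numbers of good and bad cells |
| $C$ | union of the good and bad cells |
| $f$, $M$ | a density and an upper bound for it |

## 2. Uniform Points in a Compact Set

A *box* is a product of $d$ bounded intervals, and its *volume* is the product of their lengths. Cut the $i$-th side of $H$ into $N_i$ closed intervals of equal length $w_i$. The products of these intervals are the *cells*. A cell is *good* if it lies in $A$, *useless* if it misses $A$, and *bad* otherwise. The good and bad cells form the *directory*. The generator is a form of the rejection method of von Neumann (1951):

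```
REPEAT
    Pick a cell Q at random from the directory.
    Draw X uniformly from Q.
UNTIL Q is good, or else X passes the test "X in A"
RETURN X
```

When $\operatorname{area}(A)>0$, the mean number of iterations is $(k+l)a/\operatorname{area}(A)$. By Wald's identity, the mean number of tests is $la/\operatorname{area}(A)$.

Recall that the Lebesgue (outer) measure $\operatorname{area}(S)$ is defined as the infimum of the total volumes of the finite or countable covers of $S$ by open boxes. Every cover of $C$ covers $A$, and $C$ is covered by its $k+l$ cells, each enlarged as little as we please to an open box. So the definition gives

$$\operatorname{area}(A)\le \operatorname{area}(C)\le (k+l)a. \tag{1}$$

**Theorem 1:**

*Let $A$ be a compact subset of $R^d$. Along any sequence of grids with $\delta\to0$, both $(k+l)a$ and $\operatorname{area}(C)$ tend to $\operatorname{area}(A)$. In particular, if $\operatorname{area}(A)>0$, then*

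$$\frac{\operatorname{area}(C)}{\operatorname{area}(A)}\to1 .$$

**Proof of Theorem 1:**

Let $b>\operatorname{area}(A)$. By the definition of area and by compactness, $A$ is covered by finitely many boxes $R_1,\dots,R_m$ of total volume less than $b$. Let $s_{1j},\dots,s_{dj}$ be the sides of $R_j$.

An interval of length $s$ meets at most $s/w_i+2$ grid intervals on axis $i$, because it contains all of those it meets except perhaps the first and the last. Hence $R_j$ meets at most $\prod_i(s_{ij}/w_i+2)$ cells. Each cell of the directory meets some $R_j$. Since $a=\prod_i w_i$ and $w_i\le\delta$,

$$(k+l)a\le\sum_{j=1}^m\prod_{i=1}^d\,(s_{ij}+2\delta). \tag{2}$$

The right side is a fixed polynomial in $\delta$ whose value at 0 is less than $b$. So for all small $\delta$, the three terms of (1) lie in $[\operatorname{area}(A),b)$. ∎

The grids need not be nested, the cells may have any proportions, and $H$ may change with the grid. One may also use half-open cells, or discard the cells that meet $A$ in a null set. This can only lower $k+l$, and the remaining cells still cover $A$ up to a null set.

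Let us compare this with the three proofs mentioned in the introduction.

(A) Devroye (1986) notes that each point outside $A$ eventually lies outside $C$, and applies the dominated convergence theorem.

(B) The set $C$ lies within distance $\delta$ of $A$. The neighborhoods of $A$ decrease to $A$, so their measures converge to its measure (Stein and Shakarchi, 2005, Chapter 1, Exercise 5).

(C) An open set containing $A$ has its complement at a positive distance from $A$, so it eventually contains $C$. Outer regularity then gives the result.

Proofs (A) and (B) rest on the measurability of Borel sets and on countable additivity. Proof (C) can be run from the definition, and for the ratio of areas alone it is about as elementary as ours. However, all three estimate only $\operatorname{area}(C)$. To reach the quantity $(k+l)a$ that governs the algorithm, they also need the reverse of the second inequality in (1). That in turn rests on the lemma that the measure of a box is its volume, which has its own compactness argument and its own covering estimate.

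The proof above does not assume this lemma. It contains it as the case $A=H$, in which $(k+l)a$ is the volume of $H$ for every grid. Thus a single argument replaces both the lemma and the limit argument built on it.

From here on, the usual properties of Lebesgue measure are used freely. Since $na=\operatorname{area}(H)$, Theorem 1 and (1) determine the asymptotic size of the directory.

For a compact convex set in the plane, an explicit bound comes from counting diagonals, a device that we recall from discrepancy theory (for more on the boundary cells of convex bodies, see Bárány and Frankl, 2020). Let $Q$ be a bad cell, and take $y\in Q\setminus A$. A line separates $y$ from $A$, so there is a vector $u$ with $u\cdot x<u\cdot y$ for all $x\in A$. Choose $\sigma\in\{-1,1\}^2$ with $\sigma_iu_i\ge0$ for $i=1,2$. Any point $z$ of a cell that follows $Q$ on its diagonal in direction $\sigma$ has $\sigma_i(z_i-y_i)\ge0$ for $i=1,2$. Hence $u\cdot z\ge u\cdot y$, and $z\notin A$.

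So $Q$ is the last cell of that diagonal to meet $A$. There are four directions, each with $N_1+N_2-1$ diagonals, which gives $l\le4(N_1+N_2-1)$. As $ka\le\operatorname{area}(A)$, we have recovered Devroye's second theorem.

**Theorem 2:**

*Let $A$ be a compact set of positive area in a fixed box $H$. As $\delta\to0$,*

$$\frac{\operatorname{area}(A)}{\operatorname{area}(H)}\le\frac{k+l}{n}\to\frac{\operatorname{area}(A)}{\operatorname{area}(H)} .$$

*If in addition $d=2$ and $A$ is convex, then for every grid,*

$$\frac{k+l}{n}\le\frac{\operatorname{area}(A)}{\operatorname{area}(H)}+4\,\frac{N_1+N_2}{N_1N_2}.$$

Devroye also infers from his Theorem 1 that $l/n\to0$. This needs an extra hypothesis. For every compact $A$, as $\delta\to0$,

$$la\to\operatorname{area}(\partial A).$$

Indeed, a bad cell is connected and meets both $A$ and its complement, so it meets $\partial A$. Theorem 1, applied to the compact set $\partial A$, gives $\limsup la\le\operatorname{area}(\partial A)$. Conversely, a cell with a point of $\partial A$ in its interior is bad, and the faces of the cells are null sets. Hence $la\ge\operatorname{area}(\partial A)$.

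For a compact set of positive area, the mean number of tests therefore tends to 0 exactly when the boundary is a null set. For a Cantor set of positive length, no cell is ever good.

## 3. Random Variates with a Bounded Density

Let $f$ be a density on $[0,1]$ with $f\le M$. Put $H=[0,1]\times[0,M]$ and

$$A=\{(x,y)\in H: y\le f(x)\}.$$

The first coordinate of a uniform point of $A$ has density $f$, and each test costs one evaluation of $f$. The set $A$ need not be compact, but the count behind (2) only requires a finite family of boxes. Riemann's criterion supplies one. Devroye (1986) and Devroye and Gravel (2015) use the closely related method of counting the bad cells column by column.

**Theorem 3:**

*Let $f$ be a Riemann integrable density on $[0,1]$, bounded by $M$. As $\min(N_1,N_2)\to\infty$, the mean number of iterations $(k+l)M/n$ tends to 1, and the mean number of evaluations of $f$ tends to 0.*

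**Proof of Theorem 3:**

Here $a=M/n$, $\delta\to0$ and $ka\le\operatorname{area}(A)=1\le(k+l)a$. It therefore suffices to show that $la\to0$.

Given $\varepsilon>0$, choose $0=x_0<\dots<x_m=1$ such that the boxes

$$R_j=[x_{j-1},x_j]\times[p_j,q_j]$$

have total volume less than $\varepsilon$, where $p_j$ and $q_j$ are the infimum and supremum of $f$ on $[x_{j-1},x_j]$.

Suppose that a cell $I\times J$ meets no $R_j$. For each $j$ such that $[x_{j-1},x_j]$ meets $I$, the interval $J$ lies strictly below or strictly above $[p_j,q_j]$. These indices $j$ are consecutive, and the ranges with indices $j$ and $j+1$ share the value $f(x_j)$. So $J$ is below all of these ranges or above all of them, and the cell is good or useless.

Every bad cell thus meets some $R_j$. Counting as in (2),

$$la\le\sum_{j=1}^m(x_j-x_{j-1}+2\delta)(q_j-p_j+2\delta),$$

and this is less than $\varepsilon$ for all small $\delta$. ∎

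## References

Bárány, I., Frankl, P.: Cells in the box and a hyperplane. arXiv:2004.12306 (2020).

Devroye, L.: Grid methods in simulation and random variate generation. Computing *37*, 71–84 (1986).

Devroye, L., Gravel, C.: The expected bit complexity of the von Neumann rejection algorithm. arXiv:1511.02273 (2015).

Neumann, J. von: Functional Operators, Vol. I: Measures and Integrals. Princeton: Princeton University Press 1950.

Neumann, J. von: Various techniques used in connection with random digits. National Bureau of Standards Applied Mathematics Series *12*, 36–38 (1951).

Stein, E. M., Shakarchi, R.: Real Analysis: Measure Theory, Integration, and Hilbert Spaces. Princeton: Princeton University Press 2005.

Tao, T.: An Introduction to Measure Theory. Providence, R.I.: American Mathematical Society 2011.
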